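# Exactly Optimal Multi-Bandit Best Arm Identification

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider $M$ bandits that share a budget of $n$ pulls, with the goal of recommending the best arm of each. We show that, when each bandit has two arms with arbitrary bounded rewards, this problem has an exact finite-sample solution. One parameter-free, anytime algorithm, called Score-gap Exploration (ScoreE), is minimax over the instances with gaps at least $\Delta$. This holds simultaneously for all $M$, $n$ and $\Delta$, for the maximum and the average probability of error, and for every nondecreasing loss of the number of errors. The minimax risk is explicit, and identical ("twin") bandits are least favourable. We then remove the assumption on the gaps. For all sufficiently large $M$, and $n$ large enough given $M$, the same algorithm is exactly minimax for the simple regret over all instances. Finally, for any number $K$ of arms, we determine the optimal error exponent on symmetric twin bandits. It depends on $M$ and $K$ only through $\max(M+1,K)$, and ScoreE attains it.

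## 1 Introduction

A clinical trial compares two treatments in each of $M$ subpopulations and can admit $n$ patients in total. Before each admission, the investigator chooses a subpopulation and a treatment. At the end, one treatment is recommended for each subpopulation. If no subpopulation is harder than another, it is tempting to give each of them $n/M$ patients. We ask what the best possible design is.

Gabillon, Ghavamzadeh, Lazaric and Bubeck [11] formalized this problem as multi-bandit best arm identification. They proposed the GapE algorithm and bounded its probability of error by $2MKn\exp(-(n-MK)/(144H))$. Here $H$ is the sum of the inverse squared gaps, and it must be known to tune the algorithm. They also observed in simulations that, even when all the bandits are identical, sharing the budget dynamically is clearly better than splitting it evenly. They left the analysis of this *twin bandits* effect open.

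Later work has mostly concerned rates. Bubeck et al. [6] removed the need to know $H$ at the cost of a logarithmic factor. Adaptation has a price already in a single bandit [7, 10]. The two-armed multi-bandit problem is close to the thresholding problem, for which Locatelli et al. [12] obtained the minimax exponent up to a constant. Ouhamma et al. [13] came within a factor 4 of the exponent of the static allocation that knows the gaps. They too saw adaptive methods outperform that allocation, and proved this in an example where a single observation can reveal the answer. The minimax simple regret with actively chosen subpopulations is known up to constant factors [15].

The exact solutions we know of concern a single decision. Schlag [14] and Stoye [16] found finite-sample minimax-regret rules for two treatments with non-adaptive sampling. Adusumilli showed that adaptivity does not help asymptotically in one two-armed bandit [1], and solved the diffusion version with costly sampling [2]. Castañón [8] found optimal strategies for locating one anomalous arm within a fixed horizon. Brownian versions of that problem are solved in [17, 18], and a related coin problem in [9]. In none of these results do several decisions compete adaptively for one hard budget.

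In this paper, we analyze an algorithm that always samples the bandit with the smallest *cumulative* empirical gap, and we prove three results. **1)** With two arms per bandit, it is exactly minimax for the error criteria of [11], at every budget and for every lower bound on the gaps (Theorem 1). **2)** For large $M$ and $n$, it is exactly minimax for the simple regret over all bounded distributions (Theorem 2). **3)** With any number of arms, it attains the optimal error exponent on symmetric twin bandits (Theorem 3). The main tool is an identity which expresses the errors of the algorithm through a process with one additional twin bandit.

## 2 Problem Setup

There are $M$ bandits with $K\ge2$ arms each. Arm $k$ of bandit $m$ has an unknown distribution on $[0,1]$ with mean $\mu_{mk}$. In each of $n$ rounds, a possibly randomized strategy selects a bandit-arm pair and observes an independent sample from it. It then returns an arm $J_m(n)$ for each bandit. Let $k_m^*$ be a best arm of bandit $m$, and let $Z(n)=\#\{m:J_m(n)\ne k_m^*\}$ be the number of errors. The performance measures of [11] are

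$$\ell(n)=\max_m\mathbb P\big(J_m(n)\neq k_m^*\big),\qquad e(n)=\frac{\mathbb E Z(n)}M,\qquad r(n)=\frac1M\sum_m\big(\mu_{mk_m^*}-\mu_{mJ_m(n)}\big).$$

For $\Delta\in(0,1)$ we write $p=(1+\Delta)/2$, $q=(1-\Delta)/2$ and $\rho=p/q$. We use two classes of instances.

- For $K=2$, let $\Delta_m=|\mu_{m1}-\mu_{m2}|$. The class $\mathcal P_\Delta$ contains all instances with $\Delta_m\geq\Delta$ for every $m$.
- For any $K$, the *twin class* $\mathcal T_\Delta$ contains the $K^M$ instances in which one arm of each bandit is Bernoulli$(p)$ and the others are Bernoulli$(q)$.

With $M=2$, the twin class models the brain-computer interface of [11], in which the row and the column of a letter are found through noisy yes/no questions.

Let $\tau(a)$ be the first time at which a $\pm1$ random walk, started at $0$ and moving up with probability $p$, has absolute value $a$. Let

$$\varepsilon(a)=\frac{q^a}{p^a+q^a}.$$

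We write $\tau_m(a)$ and $\varepsilon_m(a)$ for the same objects with $\Delta_m$ in place of $\Delta$.

## 3 The Score-gap Exploration Algorithm

ScoreE is described in Fig. 1. It keeps an integer score for each arm. The *margin* $G_m$ of bandit $m$ is its highest score minus its second highest score.

> **Parameters:** none
>
> **Initialize:** relabel the bandits uniformly at random, and set $S_{mk}=0$ for all $(m,k)$
>
> **for** $t=1,2,\dots,n$ **do**
> - Select the smallest index $m$ in $\arg\min_j G_j$
> - If $K=2$, select $k$ uniformly at random. If $K\ge3$, select $k\in\arg\max_i S_{mi}$
> - Pull $(m,k)$ and observe $X\in[0,1]$
> - Draw $\xi=+1$ with probability $X$ and $\xi=-1$ otherwise, and add $\xi$ to $S_{mk}$
>
> **end for**
>
> **Return** $J_m(n)\in\arg\max_k S_{mk}$ for each $m$, breaking ties uniformly

*Figure 1: The ScoreE algorithm.*

For $K=2$, the score of the best arm minus the score of the other arm is a $\pm1$ random walk with mean step $\Delta_m$, whatever the distributions are. This reduction comes from the single-population results [14, 16]. If bandit $m$ has received $T_m$ pulls, its margin has the form $T_m\widehat\Delta_m$ for a gap estimate $\widehat\Delta_m$. In comparison, GapE minimizes an index of the form $\widehat\Delta-\sqrt{a/T}$, and the algorithm of [12] one of the form $\sqrt T\,\widehat\Delta$.

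A pull changes a margin by at most one, so the algorithm proceeds in *stages*. In stage $i=aM+m$, with $a\geq0$ and $1\le m\le M$, it pulls bandit $m$ until its margin first reaches $a+1$. During this stage the bandits $j<m$ have margin $a+1$ and the bandits $j>m$ have margin $a$.

### 3.1 Theoretical Analysis

For $i=aM+m$, let $U_i^\Delta$ be a sum of $M+1$ independent variables: $m$ copies of $\tau(a+1)$ and $M+1-m$ copies of $\tau(a)$. These sums increase stochastically with $i$, so we can define an integer $I\ge0$ by

$$\mathbb P(I\ge i)=\mathbb P(U_i^\Delta\le n),\qquad i\geq 1.$$

Given $I=aM+j$ with $0\le j<M$, let $Z^*$ be the sum of independent $\mathrm{Bin}(j,\varepsilon(a+1))$ and $\mathrm{Bin}(M-j,\varepsilon(a))$ variables.

**Theorem 1.** *Let $K=2$, $M\geq1$, $n\ge1$ and $\Delta\in(0,1)$. For every nondecreasing function $\varphi$,*

$$\min_{\rm strategies}\ \sup_{\mathcal P_\Delta}\ \mathbb E\varphi\big(Z(n)\big)=\mathbb E\varphi(Z^*).$$

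*The minimax values of $\ell(n)$ and of $e(n)$ over $\mathcal P_\Delta$ are both equal to*

$$e^*_{M,n}(\Delta)=\frac12-\frac1M\sum_{a\ge0}\sum_{m=1}^M\big(\varepsilon(a)-\varepsilon(a+1)\big)\,\mathbb P\big(U^\Delta_{aM+m}\le n\big).$$

*ScoreE attains all these values, and the lower bounds already hold on $\mathcal T_\Delta$.*

**Remark 1 (Analysis of the result).** The competing strategies may depend on $n$, $\Delta$ and $\varphi$, while ScoreE depends on none of them. In the worst case, this knowledge therefore has no value. The choice $\varphi(z)=\mathbb 1\{z\ge1\}$ gives the probability of making any error. The statement is minimax in the smallest gap, and we do not claim instance-wise optimality when the gaps are very different.

**Remark 2 (Comparison with the static allocation strategy).** The proof explains the twin bandits effect. A pull lowers the probability of error only if it is made at margin zero. A static allocation keeps sampling bandits whose margins are too large to return to zero before the budget ends. ScoreE spends these pulls where a tie is closest. Sec. 4 quantifies the gain.

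*Proof of Theorem 1.* **Step 1.** We first prove the following claim by an interchange argument. Its case $M=1$ is due to Castañón [8] and will be used in Appendix B.

> *If $K=2$ or $M=1$, then ScoreE minimizes $\mathbb E\varphi(Z(n))$ under the uniform prior on $\mathcal T_\Delta$.*

On $\mathcal T_\Delta$ we have $\xi=2X-1$, and the scores are defined for any strategy. Under the posterior, the best arms are independent and $\mathbb P(k_m^*=k)\propto\rho^{S_{mk}}$. It is thus optimal to return arms of highest score, which we call leaders.

Let $V_t(S)$ be the optimal expected loss with $t$ pulls left. For a bandit-arm pair $u$, let $P_u$ be the transition operator of the scores when $u$ is pulled, so that $V_t=\min_uP_uV_{t-1}$. These operators commute, because the joint law of two observations does not depend on their order.

When $K=2$, call a pair *eligible* if its bandit has the smallest margin. When $M=1$ and $K\geq3$, call it eligible if its arm is a leader. ScoreE pulls only eligible pairs. All eligible pairs have the same value $P_uV_{t-1}$ by symmetry. (For $K=2$, both arms of a bandit move the score difference with the same law.) Since scores are integers, an eligible pair is still eligible after an ineligible pair has been pulled.

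We show by induction on $t$ that eligible pairs are optimal. Let $u$ be eligible and $v$ ineligible.

*Base step.* A current leader of the bandit of $v$ remains a leader whatever the outcome of pulling $v$. Hence $P_vV_0=V_0$. Moreover $P_uV_0\le V_0$, since an observation can be ignored.

*Inductive step.* For $t\geq2$, the pair $u$ is optimal after $v$ has been pulled. Therefore

$$P_vV_{t-1}=P_vP_uV_{t-2}=P_uP_vV_{t-2}\ge P_uV_{t-1}.$$

**Step 2.** Let $W$ be the walk that defines $\tau$, and let $\tau'(a)$ be an independent copy of $\tau(a)$. We prove that, for all integers $a,t\ge0$,

$$\frac\Delta2\,\mathbb P\big(W_t=0,\ \tau(a)\le t<\tau(a+1)\big)=\big(\varepsilon(a)-\varepsilon(a+1)\big)\,\mathbb P\big(\tau(a+1)+\tau'(a)=t+1\big).\tag{1}$$

Write $\Delta=\tanh\alpha$, and let $\mathbb P_0$ be the law of the fair walk. A path of length $t$ ending at $x$ has probability $2^{-t}e^{\alpha x}/\cosh^t\alpha$. In particular,

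$$\mathbb P(\tau(a)=t)=\cosh(a\alpha)\,(\cosh\alpha)^{-t}\,\mathbb P_0(\tau(a)=t).\tag{2}$$

Fix $z\in(0,1)$ and define $\omega>0$ by $z\cosh\omega=\cosh\alpha$. Under $\mathbb P_0$, the process $\cosh(\omega W_t)/\cosh^t\omega$ is a martingale. So is $\sinh(\omega(a-|W_t|))/\cosh^t\omega$, except when $W_t=0$, where it decreases by $\cosh(a\omega)\tanh\omega/\cosh^t\omega$. Stopping both at $\tau(a)$ and changing the measure gives

$$\mathbb Ez^{\tau(a)}=\frac{\cosh a\alpha}{\cosh a\omega},\qquad\sum_tz^t\,\mathbb P\big(W_t=0,\ t<\tau(a)\big)=\frac{\tanh a\omega}{\tanh\omega}.\tag{3}$$

We also have $\varepsilon(a)=(1-\tanh a\alpha)/2$ and $\tanh((a+1)x)-\tanh(ax)=\sinh x/(\cosh(ax)\cosh((a+1)x))$. Multiplying (1) by $z^{t+1}$ and summing over $t$, we find that both sides equal

$$\frac{\sinh\alpha}{2\cosh(a\omega)\cosh((a+1)\omega)}.$$

This proves (1). By (2), the family of laws of $\tau(a)$ has a monotone likelihood ratio, so $\tau(a)$ is stochastically nonincreasing in $\Delta$.

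**Step 3.** We compute the risk of ScoreE on an arbitrary two-armed instance, for a fixed labelling of the bandits. We take $\Delta_m\in(0,1)$. The resulting formulas are finite sums and extend to $\Delta_m\in\{0,1\}$ by continuity.

The score differences $W_m$, each indexed by its own number of pulls, are independent walks. The choice of bandit depends only on the margins $G_m=|W_m|$. Reflecting a path of $W_m$ that ends at $x$ multiplies its probability by $e^{-2\alpha_mx}$, where $\Delta_m=\tanh\alpha_m$. Hence, given the history of the margins, the errors are independent with probabilities $\varepsilon_m(G_m)$.

When bandit $m$ is pulled at $G_m\ge1$, the conditional mean of $\varepsilon_m(G_m)$ does not change. Indeed, both before and after the pull, it is the conditional probability that $W_m$ was negative before the pull. When it is pulled at $G_m=0$, the value $\varepsilon_m(G_m)$ decreases by $\Delta_m/2$.

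Take any loss that is a nondecreasing function of the $M$ error indicators. Its conditional expectation $\Psi$ is affine and nondecreasing in each $\varepsilon_m(G_m)$. Let $\Psi_i$ be its value at the end of stage $i$, and $\Psi_0$ its initial value. These values are deterministic. In stage $i=aM+m$ the other margins are fixed, so the slope of $\Psi$ in $\varepsilon_m(G_m)$ is

$$\frac{\Psi_{i-1}-\Psi_i}{\varepsilon_m(a)-\varepsilon_m(a+1)}.$$

If the $(t+1)$-th pull of bandit $m$ belongs to stage $i$, it is made in round $t+1+O_i$, where

$$O_i=\sum_{j<m}\tau_j(a+1)+\sum_{j>m}\tau_j(a)$$

is independent of $W_m$. We sum the expected decrements of $\Psi$ over the first $n$ rounds and apply (1):

$$\mathbb E[\text{loss}]=\Psi_0-\sum_{i\ge1}(\Psi_{i-1}-\Psi_i)\,\mathbb P(U_i\le n),\qquad U_i=O_i+\tau_m(a+1)+\tau_m'(a).\tag{4}$$

The independent term $\tau'_m(a)$ acts as an additional twin of bandit $m$. Taking the error of bandit $m$ as the loss gives

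$$\mathbb P\big(J_m(n)\ne k_m^*\big)=\mathbb E\,\varepsilon_m(A_m),\qquad\text{where }\ \mathbb P(A_m>a)=\mathbb P(U_{aM+m}\le n).\tag{5}$$

**Step 4.** Suppose that $\Delta_m\ge\Delta$ for every $m$. By Step 2, $\mathbb P(U_i\le n)\ge\mathbb P(U_i^\Delta\le n)=\mathbb P(I\ge i)$. Since $\Psi_{i-1}\ge\Psi_i$, Eq. 4 yields

$$\mathbb E[\text{loss}]\le\mathbb E\Psi_I.$$

Each $\Psi_i$ is nonincreasing in the gaps, and the inequality is an equality when all the gaps equal $\Delta$. The worst case of ScoreE over $\mathcal P_\Delta$ is therefore attained at every instance of $\mathcal T_\Delta$. For the loss $\varphi(Z(n))$, its value is $\mathbb E\varphi(Z^*)$. By Step 1, no strategy has a smaller average risk on $\mathcal T_\Delta$. This proves the first statement, and $\varphi(z)=z/M$ gives the value of $e(n)$.

Finally, we apply the same bound to the error of the bandit in each position. Every bandit has a uniformly random position, so ScoreE satisfies $\ell(n)\le e^*_{M,n}(\Delta)$. Every strategy satisfies $\ell(n)\ge e(n)$, which concludes the proof. □

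### 3.2 Extensions

**Simple regret without a gap assumption.** The regret is not monotone in the gaps. An adversary could give some bandits tiny gaps, so that they absorb the budget, and collect regret on the others. The next theorem shows that, with many bandits, this does not pay. Its proof is in Appendix A. Let

$$r^*_{M,n}=\sup_{0<\Delta<1}\Delta\,e^*_{M,n}(\Delta).$$

**Theorem 2.** *Let $K=2$. There is an absolute constant $M_0$ such that, for every $M\ge M_0$ and every $n\ge n_0(M)$,*

$$\min_{\rm strategies}\ \sup_{\rm all\ instances}\mathbb E\,r(n)=r^*_{M,n},$$

*and ScoreE attains the minimum. Moreover,*

$$\lim_{M\to\infty}\lim_{n\to\infty}\sqrt{n/M}\;r^*_{M,n}=\max_{x>0}\tfrac12(1-\tanh x)\sqrt{x\tanh x}\approx0.131.$$

*For every $M\geq1$, ScoreE satisfies $\limsup_n\sqrt n\,\sup\mathbb E\,r(n)\le0.14\sqrt{M+1}$.*

If the number of pulls of each bandit is fixed in advance, the best worst-case regret is asymptotically about $0.170\sqrt{M/n}$ [16, 1]. With many bandits, ScoreE gives the same guarantee with about 60% of the budget. Adusumilli [2] obtained this saving in *expected* sample size for one bandit, with a tuned stopping threshold. Here it holds under a hard budget and with no tuning.

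**More than two arms.** For general $K$ we determine the optimal exponent on the twin class. Define

$$\lambda(\gamma)=p^\gamma q^{1-\gamma}+p^{1-\gamma}q^\gamma .$$

**Theorem 3.** *Let $M\ge1$, $K\ge2$, $\Delta\in(0,1)$ and $N=\max(M+1,K)$. Then*

$$\lim_{n\to\infty}\Big(\inf_{\rm strategies}\ \max_{\mathcal T_\Delta}\ \ell(n)\Big)^{1/n}=\lambda(1/N),$$

*and ScoreE attains this limit. The same holds for $e(n)$ and for $\mathbb P(Z(n)\ge1)$.*

The proof is in Appendix B. The theorem shows that up to $K-1$ twin bandits can be solved together with the same exponent as one of them alone. For instance, on a square letter matrix of side at least 3, finding both the row and the column has the same exponent as finding the row. The value $\lambda(1/3)$ also appears in Berlekamp's work on coding with feedback [4]. For $K\ge3$, ScoreE relies on the fact that $1/2$ separates the best mean from the others.

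## 4 Numerical Illustration

We evaluate Theorem 3 for small gaps. On $\mathcal T_\Delta$ the complexity of [11] is $H=MK/\Delta^2$. We write the probability of error as $\exp(-(\eta+o(1))\,n/H)$ and report the limit of $\eta$ as $\Delta\to0$.

The static allocation of [11], which knows the gaps, is uniform here. Its error decays as $(1-\Delta^2)^{n/(MK)}$, so $\eta=1$. An even split between the bandits, with an optimal adaptive strategy inside each, has rate $\lambda(1/K)^{1/M}$ and $\eta=2(K-1)/K$. ScoreE has $\eta=2MK(N-1)/N^2$.

| $(M,K)$ | $(2,2)$ | $(10,2)$ | $(2,6)$ | $(4,4)$ | $(10,10)$ |
|---|---|---|---|---|---|
| Static allocation | 1 | 1 | 1 | 1 | 1 |
| Best even split | 1 | 1 | 1.67 | 1.5 | 1.8 |
| ScoreE (optimal) | 1.78 | 3.31 | 3.33 | 5.12 | 16.5 |

The gain over the static allocation is of order $\min(M,K)$. Bubeck et al. [6] conjectured a multi-bandit analogue of the lower bound $\exp(-O(n/H))$ of [3], which holds for the worst relabelling of a given instance. With relabellings inside each bandit, Theorem 3 rules out such a bound with a constant independent of $M$ and $K$.

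## 5 Conclusion

We showed that the two-armed multi-bandit problem has an exactly optimal strategy: sample the bandit with the smallest cumulative gap. The twin bandits of [11] turn out to be the least favourable instances, and the benefit of dynamic allocation on them can be computed.

Two questions remain open. We proved exact minimax optimality for the regret only for large $M$ and $n$, with thresholds that we did not compute. For $K\ge3$ and $M\ge2$, we proved optimality of the exponent on twin bandits, but not optimality at each budget.

## A Proof of Theorem 2

On $\mathcal T_\Delta$ we have $\mathbb Er(n)=\Delta e(n)$, so by Theorem 1 every strategy has worst-case regret at least $r^*_{M,n}$. When all the gaps equal $\Delta$, the regret of ScoreE is $\Delta e^*_{M,n}(\Delta)$. It remains to show that its regret is maximized at equal gaps.

Let $L=M+1$ and $\theta_m=\Delta_m\sqrt{n/L}$. For ScoreE, define

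$$F_n(\theta)=M\sqrt{n/L}\;\mathbb Er(n)=\sum_m\theta_m\,\mathbb E\varepsilon_m(A_m),$$

where we used (5) and averaged over the labellings. The function $F_n$ is symmetric. We show that its maximizers lie in the cube $Q=[0,0.7]^M$ and that it is concave on $Q$.

**Step 1 (Scaling limit).** Let $\tilde A_m=A_m\sqrt{L/n}$. If $n\ge M$, then $A_m\ge1$. Since $\mathbb E\tau_j(a)\le a^2$, Markov's inequality gives $\mathbb P(A_m\le a)\le L(a+1)^2/n$. Hence $\mathbb P(\tilde A_m\le y)\le4y^2$ for all $y>0$. Whatever the gaps that define $A_m$, it follows that

$$t\,\mathbb Ee^{-2t\tilde A_m}\le2/t\qquad\text{for all }t>0.\tag{6}$$

We will use this together with $\varepsilon_m(a)\le e^{-2\Delta_ma}$.

Let $c_k=(2k-1)^2\pi^2/8$, so that $\cosh x=\prod_{k\geq1}(1+x^2/(2c_k))$ and $\sum_k1/c_k=1$. Let $E_{jk}$, for $0\le j\le M$ and $k\geq 1$, be independent standard exponential variables.

Let $n\to\infty$ with $\theta$ converging to a finite limit, still denoted by $\theta$. By (3), the Laplace transform at $u$ of $(L/n)\,\tau_j(\lfloor y\sqrt{n/L}\rfloor)$ tends to $\cosh(\theta_jy)/\cosh\big(y(\theta_j^2+2u)^{1/2}\big)$. By the product formula, this is the transform of $\sum_kE_{jk}/(\theta_j^2/2+c_k/y^2)$. (See [5] for such representations.)

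By (5), $\tilde A_m$ therefore converges in law to $1/s_m(\theta)$, where $s=s_m(\theta)>0$ is the unique solution of

$$\sum_{j=0}^M\sum_{k\ge1}\frac{E_{jk}}{\theta_j^2/2+c_ks^2}=L,\qquad\text{with }\theta_0=\theta_m.\tag{7}$$

Consequently $F_n(\theta)\to F(\theta)$, where

$$F(\theta)=\sum_m\mathbb E\,g\big(\theta_m,s_m(\theta)\big),\qquad g(t,s)=s\,f(t/s),\qquad f(x)=\tfrac x2(1-\tanh x).$$

The derivatives converge as well. To see this, write each error probability as the expectation, under fair steps $\zeta_t=\pm1$, of an indicator times $\prod_{t\le n}(1+\zeta_t\Delta_{m(t)})$, where $m(t)$ is the bandit pulled in round $t$. This is a polynomial in $\theta$. For complex $\theta$, the Cauchy–Schwarz inequality bounds its squared modulus by $(1+\max_m|\Delta_m|^2)^n\le\exp(L\max_m|\theta_m|^2)$. By Vitali's theorem, $F_n$ and all its derivatives converge locally uniformly.

**Step 2 (A good event).** Let $s_0^2=L^{-1}\sum_{j,k}E_{jk}/c_k$. This is an average of $L$ i.i.d. variables with mean one and a finite exponential moment. The event

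$$\mathcal E=\{0.9\le s_0^2\le1.02\}$$

thus satisfies $\mathbb P(\mathcal E^c)\le2e^{-cL}$ for an absolute constant $c>0$.

For $\theta\in Q$ we have $\theta_j^2/2\le0.2\,c_k$, so (7) gives $s_0^2-0.2\le s_m^2\le s_0^2$. Hence, on $\mathcal E$,

$$0.7\le s_m^2\le1.02\qquad\text{and}\qquad(\theta_j/s_m)^2\le0.7\quad\text{for all }j.\tag{8}$$

On $Q$ we also have $s_m\ge\underline s$, where $\underline s$ solves (7) with every $\theta_j=0.7$. Chernoff's bound gives

$$\mathbb P(1/\underline s>y)\le\Big(\frac{e\cosh0.7y}{\cosh1.5y}\Big)^L\le\big(2e^{1-0.8y}\big)^L.$$

Every moment of $1/\underline s$ is therefore bounded uniformly in $M$.

**Step 3 (Concavity on $Q$).** Fix $m$ and a unit vector $h\in\mathbb R^M$, and set $h_0=h_m$. Let $s'$ and $s''$ be the derivatives of $s=s_m$ in the direction $h$, with the $E_{jk}$ held fixed. Define

$$x_j=\theta_j/s,\qquad y_j=h_j-x_js',\qquad\psi_j(x)=\sum_k\frac{E_{jk}}{c_k+x^2/2}.$$

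Eq. 7 reads $\sum_js\,\psi_j(\theta_j/s)=Ls^3$. Differentiating it once and twice gives

$$s'=\frac1\Lambda\sum_j\psi_j'(x_j)h_j,\qquad s''=\frac1\Lambda\Big(\frac1s\sum_j\psi_j''(x_j)y_j^2-6Ls\,s'^2\Big),\tag{9}$$

where

$$\Lambda=\sum_{j,k}\frac{2c_kE_{jk}}{(c_k+x_j^2/2)^2}\le2Ls^2,\qquad\psi_j''(x)=\sum_kE_{jk}\,\frac{3x^2/2-c_k}{(c_k+x^2/2)^3}.$$

We have $f''(x)=-(1-x\tanh x)\,\mathrm{sech}^2x$ and $f(x)-xf'(x)=\frac12x^2\,\mathrm{sech}^2x$. The second derivative of $g(\theta_m,s)$ in the direction $h$ is therefore

$$\Gamma_m=\mathrm{sech}^2(x_m)\Big(-\frac{1-x_m\tanh x_m}s\,y_m^2+\frac{x_m^2}2\,s''\Big).$$

On $\mathcal E$, Eq. 8 gives $3x_j^2/2\le1.05<c_1$. Thus $\psi_j''(x_j)\le0$ for all $j$, and $s''\le-3s'^2/s$ by (9). Both $\mathrm{sech}^2x_m$ and $1-x_m\tanh x_m$ are at least $1-x_m^2\ge0.3$. Since $h_m=y_m+x_ms'$, the Cauchy–Schwarz inequality yields

$$\Gamma_m\le-\frac{0.3}s\big(0.3\,y_m^2+1.5\,x_m^2s'^2\big)\le-\frac{0.3}{4s}\,h_m^2\le-\frac{h_m^2}{15}\qquad\text{on }\mathcal E.$$

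Without assuming $\mathcal E$, a termwise comparison with $\Lambda$, using $x_j\leq1/s$, gives

$$|s'|\le\frac1s,\qquad\sum_j|\psi_j''(x_j)|\le2\Lambda,\qquad Ls^2\le(1+s^{-2})\Lambda.$$

The first and second derivatives of $g(\theta_m,s_m)$ on $Q$ are thus bounded by a fixed polynomial in $1/\underline s$. By Step 2 we may differentiate under the expectation, and for an absolute constant $C$,

$$h^\top\nabla^2F(\theta)\,h=\sum_m\mathbb E\Gamma_m\le-\frac{\mathbb P(\mathcal E)}{15}+CM\,\mathbb P(\mathcal E^c)^{1/2}.$$

For $M$ large, this is at most $-1/20$ throughout $Q$. By Step 1, $F_n$ is then concave on $Q$ for all large $n$.

**Step 4 (Location of the maximizers).** We claim that for $M$ large, for all $\theta'\in Q$ and all $m$,

$$\mathbb Eg\big(t,s_m(\theta')\big)<\mathbb Eg\big(0.65,s_m(\theta')\big)\qquad\text{for all }t\in(0.65,\infty],\tag{10}$$

where $g(\infty,\cdot)=0$.

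The function $f'(x)=\frac12(1-\tanh x)\big(1-x(1+\tanh x)\big)$ is bounded, and it is negative for $x\ge0.64$. On $\mathcal E$ and for $t\in[0.65,20]$, we have $t/s_m\in[0.64,24]$. For $M$ large, the derivative $\mathbb Ef'(t/s_m)$ of the left side of (10) is therefore negative on $[0.65,20]$. For $t>20$, the left side is less than $0.1$, by passing to the limit in (6). The right side is at least $\mathbb P(\mathcal E)\,g(0.65,\sqrt{0.7})\geq0.11\,\mathbb P(\mathcal E)$, which exceeds $0.1$ for $M$ large. This proves (10).

Let $\theta^{(n)}$ maximize $F_n$, and let $\theta\in[0,\infty]^M$ be its limit along a subsequence. Set $\theta'_m=\min(\theta_m,0.65)$. Lowering the gaps that define $A_m$ makes $A_m$ stochastically smaller, and $\varepsilon_m$ is nonincreasing. We apply this with the scaled gaps truncated at $0.65$, leaving the functions $\varepsilon_m$ unchanged. Using Step 1 for the finite coordinates and (6) for the infinite ones, we obtain along the subsequence

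$$F(\theta')=\lim F_n(\theta')\le\limsup F_n(\theta^{(n)})\le\sum_m\mathbb Eg\big(\theta_m,s_m(\theta')\big).\tag{11}$$

By (10), this forces $\theta=\theta'$. Hence $\theta^{(n)}\in Q$ for all large $n$.

Since $F_n$ is symmetric and concave on $Q$, the average of the permutations of $\theta^{(n)}$ is also a maximizer. Its coordinates are equal, which proves the first statement of the theorem.

**Step 5 (Constants).** By Step 1, $\sqrt{n/L}\,r^*_{M,n}$ tends to $\max_tF(t,\dots,t)/M$. Differentiating the product formula gives $\sum_k(c_k+x^2/2)^{-1}=\tanh(x)/x$. As $M\to\infty$, the law of large numbers then shows that $s_m(t,\dots,t)$ converges in probability to the solution of $s^2=\tanh(x)/x$ with $x=t/s$. Thus

$$F(t,\dots,t)/M\to\tfrac t2(1-\tanh x),\qquad\text{where }t=\sqrt{x\tanh x}.$$

The ratio $F(t,\dots,t)/(Mt)$ is monotone in $t$ and has a continuous limit, so the convergence is locally uniform. Together with (6), this gives the stated limit.

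Finally, the last inequality in (11) holds for every $M$. Each term on its right side is at most $\mathbb Es_0\cdot\max f\le\max f$. At the maximizer of $f$ we have $x(1+\tanh x)=1$, so $f(x)=x-\frac12<0.14$. This proves the last statement. □

## B Proof of Theorem 3

The three criteria are within a factor $M$ of each other. The worst case over $\mathcal T_\Delta$ is within a factor $K^M$ of the average. It is therefore enough to study $\mathbb P(Z(n)\ge1)$ under the uniform prior. Constants below may depend on $M$, $K$, $\Delta$ and the parameter $\gamma$ of Step 2, but not on time. For $K=2$, the two arms of a twin bandit are equivalent experiments, so we may assume that ScoreE always pulls a leader.

**Step 1 (The error as a random walk expectation).** Let $B_m$ be the sum of the signs $\xi$ observed in bandit $m$. Let $-D_m\le0$ be its running minimum, and let $h_m=B_m+D_m$.

By induction on the pulls, the scores of bandit $m$ are obtained, up to a permutation, by lowering a leader $D_m$ times and then raising one leader by $h_m$. The highest score is thus $h_m-\lfloor D_m/K\rfloor$, and $G_m\in\{h_m,h_m+1\}$.

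Suppose bandit $m$ has shown $n_+$ positive and $n_-$ negative signs. The likelihood of $k_m^*=k$ is $p^{n_+}q^{n_-}\rho^{S_{mk}-B_m}$. For a leader, the exponent is $D_m-\lfloor D_m/K\rfloor$, which is within $1$ of $(1-1/K)D_m$.

The probability of error is $K^{-M}$ times the sum, over all histories, of the likelihoods of the instances that are not returned. For each history, this sum is within a constant factor of the second largest likelihood. Therefore

$$\mathbb P(Z(n)\ge1)\asymp\mathbb E^+\big[Y\rho^{-\min_mh_m}\big],\qquad Y=\rho^{(1-1/K)\sum_mD_m},\tag{12}$$

where under $\mathbb E^+$ the $n$ signs are i.i.d. and positive with probability $p$.

**Step 2 (Upper bound).** Fix $\gamma\in(0,1/N)$ and write $\lambda=\lambda(\gamma)$. Under $\mathbb E^+$, a pull of bandit $m$ turns $Y\phi(h_m)$ into $Y\mathcal L\phi(h_m)$ in conditional mean, where

$$\mathcal L\phi(h)=p\phi(h+1)+q\phi(h-1)\quad(h\ge1),\qquad\mathcal L\phi(0)=p\phi(1)+q\rho^{1-1/K}\phi(0).$$

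Both $\rho^{-\gamma h}$ and $\phi_1(h)=\rho^{-(1-\gamma)h}$ satisfy $\mathcal L\phi=\lambda\phi$ on $h\ge1$. Since $\gamma<1/K$, we have $\mathcal L\phi_1(0)<\lambda\phi_1(0)$. For $c$ large enough, $\phi_2(h)=\rho^{-\gamma h}+c\,\phi_1(h)$ therefore satisfies $\mathcal L\phi_2\le\lambda\phi_2$ everywhere. After $t$ rounds, let

$$u_t=\mathbb E^+\Big[Y\prod_m\phi_2(h_m)\Big],\qquad v_t=\mathbb E^+\Big[Y\sum_m\phi_1(h_m)\Big].$$

Then $u_t\le u_0\lambda^t$.

By the stage structure, a bandit $j$ that is not selected has $h_j\ge\max_mh_m-2$. Since $\gamma<1/(M+1)$, we have $1-\gamma\ge M\gamma$, and so $\phi_1(h_j)\le C\prod_m\phi_2(h_m)$.

In one round, the term of the selected bandit in $v_t$ is multiplied by at most $\lambda$ in conditional mean, and each other term by at most $\rho$. Hence $v_{t+1}\le\lambda v_t+C'u_t$, which gives $v_n=O(n\lambda^n)$. The right side of (12) is at most $v_n$. Letting $\gamma\uparrow1/N$ proves the upper bound.

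**Step 3 (Lower bound).** We reduce the problem to a single twin bandit with $N$ arms.

If $N=K$, we reveal the best arms of all the bandits but one.

If $N=M+1$, we consider $N$ instances. In instance $0$, arm $1$ is best in every bandit. Instance $m\geq1$ differs from it only in that arm $2$ is best in bandit $m$. Pulling $(m,2)$ gives a Bernoulli$(p)$ sample in instance $m$ and a Bernoulli$(q)$ sample in the others. Pulling $(m,1)$ gives the same experiment with the outcome flipped, and all other pulls are uninformative.

In both cases, any strategy yields a strategy for one $N$-armed twin bandit, with budget $n$ and probability of error at most $\max_{\mathcal T_\Delta}\mathbb P(Z(n)\ge1)$. By Step 1 of the proof of Theorem 1, ScoreE is Bayes optimal for that problem. By (12), its probability of error is at least a constant times

$$\mathbb E^+\big[\rho^{-(1-1/N)B}\,\mathbb 1\{h=0\}\big]=\lambda(1/N)^n\;\widetilde{\mathbb P}(h=0).$$

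Under $\widetilde{\mathbb P}$, the signs are i.i.d. and positive with probability $p^{1/N}q^{1-1/N}/\lambda(1/N)\le1/2$. By time reversal, $\widetilde{\mathbb P}(h=0)$ is the probability that this walk stays nonpositive for $n$ steps. This is at least the corresponding probability for the fair walk, which is of order $n^{-1/2}$. The lower bound follows. □
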